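# The Price of Reset for Shortest Paths with Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shortest path with recourse problem, a traveler learns the random length of an arc on reaching its tail. Lengths are either redrawn after every step (reset) or drawn once (no reset). Reset gives unlimited second chances, but it also destroys what the traveler has learned. We ask how much it can hurt.

Consider networks with $n$ nodes besides the sink and nonnegative lengths that are independent from node to node. The largest factor by which reset can raise the optimal expected length from the worst source is $\Theta(2^{\sqrt{2n}}/\sqrt n)$. The factor is $\Theta(n/\log n)$ when arcs are independent and come in identically distributed opposite pairs, and $\Theta(n)$ for undirected networks with independent edges. For a prescribed source in a directed network it is $2^{\Theta(n)}$. This falls to $2^{(1+o(1))n/\log_2 n}$ if the reset value of the source must be at least a fixed fraction $f\in(0,1)$ of the largest reset value.

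**Keywords:** stochastic network; shortest path; recourse; reset; Canadian traveler

## 1 Introduction

An instance of the *shortest path with recourse (SPR) problem* consists of a directed network $G=(N,A)$, a sink $t$ reachable from every node, and a random length $L_{ij}$ for each arc $(i,j)$. Throughout, each length takes finitely many nonnegative values, and there are at most $n$ nodes other than $t$. At node $i$ the traveler sees the lengths of the arcs leaving $i$ and picks one. A policy may use everything seen so far and must reach $t$ with probability 1.

We use the terminology of Provan [10]. Lengths are *node-independent* if the length vectors of different forward stars are independent, and *arc-independent* if all the lengths are independent. There are two rules for what happens during the trip.

**Reset:** All lengths are redrawn independently after each step. We write $v_i$ for the optimal expected length from $i$ to $t$, and put $v^*=\max_i v_i$.

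**No reset:** The lengths are drawn once. We write $w_i$ for the optimal expected length from $i$ to $t$, and put $w^*=\max_i w_i$.

Provan compares the two rules by their computational complexity. We compare their values. A few remarks show what there is to ask.

- On acyclic node-independent networks $v_i=w_i$, since no node is visited twice.
- Reset can help without limit. If $s$ has a loop of length 0 and an arc to $t$ whose length is equally likely to be 0 or 1, then $v_s=0$ and $w_s=\frac12$.
- Reset can also hurt. Let arcs $(1,2)$ and $(2,s)$ have length 0 and let $(1,t)$ have length 1. Let $(s,1)$ and $(2,t)$ independently have length 0 or 2 with equal probabilities. Then $v_s=2$. Without reset, a traveler who finds $L_{s1}=0$ can inspect $(2,t)$ and still get back to node 1 for free, so $w_s\le\frac74$.
- Some independence is needed to limit the harm. Let $(s,1)$ have length 0, and let the pair $(L_{st},L_{1t})$ be equally likely to be $(0,1)$ or $(1,0)$. Then $v_s=\frac14$ and $w_s=0$.

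We call the ratios $v^*/w^*$ and $v_s/w_s$ the *price of reset*, ignoring instances in which the numerator is 0. It is not evident that they are bounded by any function of $n$, since lengths and probabilities are unrestricted.

The question arises whenever the reset problem is used as a substitute for the no-reset problem. The no-reset problem is intractable: see Polychronopoulos and Tsitsiklis [9], and the PSPACE-completeness results of Fried et al. [4] for the Canadian traveler problem. Algorithms for reset models are proposed by Provan [10], Nikolova and Karger [8], and Boutilier et al. [2]. The closest earlier work is that of Aksakalli, Fishkind, Priebe and Ye [1]. They adapt a policy that is optimal for a reset problem to a no-reset problem, and prove that it stays optimal on a restricted class of instances. Cristi and Oren [3] compare online and offline paths, for rewards in acyclic networks. We know of no earlier bound on the price of reset in general networks.

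The answer depends strongly on symmetry. There is a parallel in sampling: cluster popping can take exponential time on directed graphs [5] but is polynomial on bidirected ones [6]. We do not use those results.

Table 1 summarizes our bounds. Section 2 gives the two tools used for directed networks, and Section 3 applies them to $v^*/w^*$. Section 4 treats symmetric networks, and Section 5 treats a prescribed source.

| Networks | Ratio | Supremum | Theorem |
|---|---|---|---|
| directed | $v^*/w^*$ | $\Theta(2^{\sqrt{2n}}/\sqrt n)$ | 1 |
| two-way | $v^*/w^*$ | $\Theta(n/\log n)$ | 2 |
| undirected | $v^*/w^*$ | $\Theta(n)$ | 3 |
| directed | $v_s/w_s$ | $2^{\Theta(n)}$ | 4 |
| directed, $v_s\ge fv^*$ with $0<f<1$ fixed | $v_s/w_s$ | $2^{(1+o(1))n/\log_2n}$ | 4 |

*Table 1: The price of reset. In the directed rows the upper bounds assume node-independence, and the examples are arc-independent with at most two values per arc. The other two classes are defined in Section 4.*

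## 2 Reset values as heights

Lengths are node-independent unless stated otherwise. For $i\ne t$ put
$$X_i=\min_{j:(i,j)\in A}\{L_{ij}+v_j\}.$$
The first lemma is the standard optimality condition; compare [10, Section 2].

**Lemma 1** *We have $E[X_i]=v_i$ for $i\neq t$. If $\varphi_t=0$ and $\varphi_i\le E[\min_j\{L_{ij}+\varphi_j\}]$ for all $i\ne t$, then $\varphi\le v$.*

**Proof** The first claim follows by conditioning on the first step. For the second, under any reset policy the length traveled plus the $\varphi$-value of the current node is a submartingale. Since $\varphi$ is bounded and $t$ is reached with probability 1, the expected total length from $i$ is at least $\varphi_i$. □

We regard $v_i$ as the height of node $i$. A step from $i$ to $j$ costs at least $(X_i-v_j)^+$. So the traveler is moved for free from height $v_i$ to the random height $X_i$, and pays for any further descent. The next lemma confines these moves to $[0,v^*]$. We write $|S|$ for Lebesgue measure, and $(a,b]$ is empty if $b\le a$.

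**Lemma 2** *There are independent random variables $Z_i\in[0,v^*]$, with $Z_i$ a function of $X_i$ and $E[Z_i]=v_i$, that have the following property. If a no-reset policy follows the walk $i_0,i_1,\dots,t$ and*
$$S=\bigcup_k\,(v_{i_{k+1}},Z_{i_k}],$$
*then the expected length of the walk is at least $E|S|$.*

**Proof** Let $Z_i=\min\{v^*,\max\{X_i,c\}\}$. Its mean is continuous in $c$, is at most $v_i$ for $c=0$, and equals $v^*$ for $c=v^*$. Choose $c$, depending on $i$, to make the mean $v_i$.

Put $X_i'=\min\{X_i,v^*\}\le Z_i$, and define $S'$ like $S$ with $X'$ in place of $Z$. Let $V$ be the set of visited nodes other than $t$. A step from $i$ to $j$ costs at least $(X_i'-v_j)^++(X_i-X_i')$. Therefore
$$\text{length}\ge|S'|+\sum_{i\in V}(X_i-X_i'),\qquad |S|\le|S'|+\sum_{i\in V}(Z_i-X_i').$$
So the length is at least $|S|+\sum_{i\in V}(X_i-Z_i)$. Whether $i$ is visited is decided before its forward star is seen, so the event $i\in V$ is independent of $X_i-Z_i$. The last sum therefore has mean 0. □

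We shall use two elementary facts. First, a finitely supported law with mean $v$ is a mixture of one-point and two-point laws with mean $v$, carried by its support. An upper bound on a convex functional of the law need only be checked for these. Second,
$$\ln q\,\ln(1-q)\le(\ln2)^2\qquad(0<q<1).\tag{1}$$
Indeed, the derivative of the left side has the sign of $(1-q)\ln(1-q)-q\ln q$. This is concave on $[0,\frac12]$ and vanishes at both ends, so by symmetry the maximum is at $q=\frac12$.

Our directed examples are *coin networks*. Choose a finite set of nonnegative heights that includes 0, and create one node, called a *hub*, for each. Hub 0 is $t$. From each hub $x\neq0$ to each other hub $y$ put an arc of length $(x-y)^+$. For hubs $a<x<b$, a *coin* $(x;a,b)$ is an additional node with three arcs:

- an arc of length 0 from hub $x$;
- an arc of length 0 to hub $b$;
- an arc to hub $a$, of length $b-a$ with probability $(x-a)/(b-a)$ and of length 0 otherwise.

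The coin is *open* if the third arc has length 0, and *closed* otherwise. Different coins are independent. Our policies always leave a coin at no cost, going down to $a$ if it is open and up to $b$ if it is closed.

**Lemma 3** *In a coin network, hub $x$ and every coin $(x;a,b)$ have reset value $x$.*

**Proof** These values satisfy the inequalities of Lemma 1. They are attained by leaving a coin as just described and going directly from any hub to $t$. □

Thus coins are worthless under reset. Without reset, an open coin can be reused to undo the damage done by a closed one.

## 3 The price of reset in directed networks

The upper bound comes from showing that each node can protect only a limited range of heights, measured by the logarithm of their distance from the top.

**Lemma 4** *Let lengths be node-independent, let $v_s=v^*$, and put $\alpha=\sqrt{2n}\,\ln2$. Then $w_s\ge(1+\alpha)e^{-\alpha}v_s$.*

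**Proof** Scale so that $v^*=1$, and fix a no-reset policy from $s$. For $y\in(0,1]$ let $h_i(y)=-\ln P[Z_i\ge y]$ if $y\le v_i$, and $h_i(y)=0$ otherwise. Put $h=\sum_ih_i$.

The walk contains a step $(i,j)$ with $v_j<y\le v_i$, and $y\in S$ if $Z_i\ge y$. By independence, $P[y\in S]\ge e^{-h(y)}$. Lemma 2 gives
$$w_s\ge\int_0^1e^{-h(y)}\,dy.\tag{2}$$

We claim that
$$\int_0^1\frac{h_i(y)}{1-y}\,dy\le(\ln2)^2.\tag{3}$$
The left side is convex in the law of $Z_i$ and vanishes for the point mass. Suppose that $Z_i$ takes two values $a<v_i<b\le1$, and let $q=P[Z_i=b]$. Then the integral equals
$$\ln\frac1q\,\ln\frac{1-a}{1-v_i}\le\ln\frac1q\,\ln\frac{b-a}{b-v_i}=\ln q\,\ln(1-q),$$
and (3) follows from (1).

Put $x=1-y$ and $\varepsilon=e^{-\alpha}$. The inequality $e^u\ge1+u$ gives
$$e^{-h}\ge\frac\varepsilon x\Big(1+\ln\frac x\varepsilon-h\Big)\quad(x\ge\varepsilon),\qquad e^{-h}\ge1-\frac\varepsilon x\,h\quad(x<\varepsilon).$$
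Integrating, and using (2) and (3), we get
$$w_s\ge\varepsilon\big(1+\alpha+\tfrac12\alpha^2-n(\ln2)^2\big)=\varepsilon(1+\alpha).\qquad\square$$

Equality in (3) calls for a fair coin that either doubles the distance from the top or returns the traveler to the top. Frequent returns to the top would make the traveler pay repeatedly for the same arcs. Our example therefore uses nearly fair coins, and tries first those with short setbacks.

**Lemma 5** *For each integer $J\ge1$ there is a coin network with $J(J+1)/2$ nodes besides $t$ in which $v^*=2^J-1$ and $w^*\le10J$.*

**Proof** Take hubs $x_k=2^J-2^k$ for $0\le k\le J$. For $0\le k<J$, *group* $k$ consists of the coins
$$(x_k;\,x_{k+1},\,x_{k-r}),\qquad r=1,\dots,k,$$
in this order. The node count is as stated, and Lemma 3 gives $v^*$.

The $r$th coin of a group is closed with probability $1/(2-2^{-r})$. The first $r$ coins are therefore all closed with probability
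$$Q_r=2^{-r}\prod_{i=1}^r(1-2^{-i-1})^{-1}\le2^{1-r}.$$

Use the following policy from any source. At hub $x_k$, enter the first coin of group $k$ that has not been seen closed. If there is none, pay $2^k$ for the arc to $x_{k+1}$.

This payment is made only if all of group $k$ is closed. It is then made at most once, plus once for each setback from a hub $x_{k+i}$, $i\ge1$, to $x_k$ or higher. The $r$th coin of group $k+i$ causes such a setback at most once, and only if $r\ge i$ and the first $r$ coins of its group are closed. Groups are independent, so the expected length is at most
$$\sum_{k<J}2^kQ_k\Big(1+\sum_{i\ge1}\sum_{r\ge i}2^{1-r}\Big)\le J\cdot2\cdot5.\qquad\square$$

**Theorem 1** *Over node-independent networks, the supremum of $v^*/w^*$ is $\Theta(2^{\sqrt{2n}}/\sqrt n)$. The same holds over arc-independent networks with at most two values per arc.*

**Proof** Lemma 4 gives $v^*/w^*\le2^{\sqrt{2n}}/(1+\sqrt{2n}\ln2)$. For the lower bound take $J=\lfloor\sqrt{2n}\rfloor-1$ in Lemma 5. □

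## 4 The price of reset in symmetric networks

Call a network *two-way* if it is arc-independent and every arc $(i,j)$ has an opposite arc $(j,i)$ with the same length distribution. An arc that is likely to carry the traveler far up then has a partner that is likely to carry the traveler far down. The next lemma measures the effect.

For $j\ne t$ let $\mu_j=E[\min_iL_{ji}]$. Put $\mu=\max_j\mu_j$ and $\gamma=2e^4$, and note that $\mu\le w^*$. Define
$$g_j(x)=-\ln P[X_j\ge v_j-x]\quad(x\ge0),\qquad I_j=\int_{\gamma\mu_j}^\infty g_j(x)\,dx.$$
The function $g_j$ is nonincreasing, is finite because $E[X_j]=v_j$, and vanishes for $x\ge v_j$. So $I_j$ is finite.

**Lemma 6** *In a two-way network, $\sum_{j\ne t}I_j\le4\gamma n\mu$.*

**Proof** Put $a=\gamma\mu$. For each arc let $H_{ij}(z)=-\ln P[L_{ij}\ge z]$, so that $H_{ij}=H_{ji}$ and $H_{ij}(z)=0$ for $z\le0$. Arc-independence gives
$$g_i(x)=\sum_jH_{ij}(v_i-v_j-x).\tag{4}$$
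For $j\ne t$ and $z\ge0$ define
$$K_j(z)=\sum_{i:\,v_i-v_j>z+a}H_{ji}(z),\qquad F_j=\int_0^\infty K_j(z)\,dz,$$
where $i$ ranges over neighbors of $j$. Each term of $K_j(z)$ is at most $g_i(0)$, and so is finite. The arc $(j,i)$ contributes $\int_0^{(v_i-v_j-a)^+}H_{ji}$ to $F_j$. By (4), its opposite contributes the same amount to $\int_a^\infty g_i$. Hence
$$\sum_{j\ne t}F_j\le\sum_{i\ne t}I_i.\tag{5}$$

Fix $j$ and let $D=g_j(\gamma\mu_j)$. We show that
$$I_j\le2a+F_j/2.\tag{6}$$
If $D=0$ then $I_j=0$, so assume $D>0$.

The event $X_j\ge v_j+a+2z$ forces $L_{ji}\ge z$ for every neighbor $i$ not counted in $K_j(z)$. Its probability is therefore at most $e^{K_j(z)}P[\min_iL_{ji}\ge z]$. Its probability is also at most $e^{-D}$. Using the first bound when $K_j(z)<4$ and the second otherwise, we get
$$P[X_j\ge v_j+a+2z]\le\tfrac14e^{-D}K_j(z)+e^4P[\min_iL_{ji}\ge z].$$
Since also $P[X_j\ge v_j]\le e^{-D}$, integration gives
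$$E(X_j-v_j)^+\le e^{-D}(a+F_j/2)+\gamma\mu_j.$$

On the other hand, $g_j\ge D$ to the left of $\gamma\mu_j$ and $g_j\le D$ to the right. By concavity of $1-e^{-u}$,
$$E(v_j-X_j)^+=\int_0^\infty(1-e^{-g_j(x)})\,dx\ge(1-e^{-D})\big(\gamma\mu_j+I_j/D\big).$$
The two expectations are equal by Lemma 1. Rearranging,
$$I_j\le\frac D{e^D-1}\big(a+\gamma\mu_j+F_j/2\big),$$
which implies (6). Summing (6) and using (5) gives $\sum_jI_j\le2an+\frac12\sum_jI_j$. □

**Theorem 2** *In a two-way network, every source with $v_s>0$ satisfies*
$$v_s\le(1+\gamma)\,w_s\exp(4\gamma n\mu/v_s).\tag{7}$$
*Over two-way networks, the supremum of $v^*/w^*$ is $\Theta(n/\log n)$.*

**Proof** Let $Y$ be the set of $y\in(0,v_s]$ for which no node $j$ has $X_j<y\le v_j-\gamma\mu_j$. Then
$$P[y\in Y]=\exp\Big(-\sum_{j:\,v_j-y\ge\gamma\mu_j}g_j(v_j-y)\Big).$$
Jensen's inequality and Lemma 6 give $E|Y|\ge v_s\exp(-4\gamma n\mu/v_s)$.

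Fix a no-reset policy from $s$, and let $V$ be the set of visited nodes other than $t$. For $y\in Y$, take a step $(i,j)$ with $v_j<y\le v_i$. Either $y\in(v_j,X_i]$, an interval no longer than that step, or $y\in(v_i-\gamma\mu_i,v_i]$. Thus
$$|Y|\le\text{length}+\gamma\sum_{i\in V}\mu_i.$$
The event $i\in V$ is independent of the forward star of $i$. So $\sum_{i\in V}\mu_i$ has the same mean as $\sum_{i\in V}\min_jL_{ij}$, which is at most the length. This proves (7).

Apply (7) to a source with $v_s=v^*$. Since $\mu\le w^*$, the ratio $\rho=v^*/w^*$ satisfies $\rho\le(1+\gamma)e^{4\gamma n/\rho}$. Hence either $\rho\le(1+\gamma)\sqrt n$ or $\rho\le8\gamma n/\ln n$.

For the lower bound let $k=n-1\ge3$, $T=k/(2\ln k)$, $\varepsilon=k^{-2}$ and $M=\varepsilon^{-k}$. Take nodes $s,u_1,\dots,u_k,t$. Each arc between $s$ and a node $u_i$ has length $M$ with probability $\varepsilon$, and 0 otherwise. Each arc between a node $u_i$ and $t$ has length 0 with probability $1/T$, and $T$ otherwise. The values $\varphi_s=T$ and $\varphi_{u_i}=T-1$ satisfy Lemma 1, so $v^*\ge T$.

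Without reset, use the following policy. At $u_i$, go to $t$ if that arc has length 0 or the arc to $s$ has length $M$; otherwise go to $s$. At $s$, take an arc of length 0 to an unvisited node. If there is none, take a shortest arc out of $s$ and continue to $t$.

The traveler pays $M$ only if all arcs out of $s$ have length $M$. The traveler pays $T$ only if some arc into $s$ has length $M$, or no path $s,u_i,t$ has length 0. From any source the expected length is therefore at most
$$1+T\Big(k\varepsilon+\big(1-\tfrac1{2T}\big)^k\Big)\le1+\frac{2T}k\le2.\qquad\square$$

In an *undirected* network the edges have independent lengths. Each length applies in both directions and is visible from both ends. The reset values are those of the corresponding two-way network. The no-reset values may differ, because the traveler now knows the cost of turning back. Let $\sigma_s$ be the expected length of the shortest path from $s$ to $t$ when all lengths are known in advance, so that $\mu_s\le\sigma_s\le w_s$.

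**Theorem 3** *In an undirected network with independent edges, $v_s\le\sigma_s+5\gamma n\mu$ for every $s$. Over such networks, the supremum of $v^*/w^*$ is $\Theta(n)$.*

**Proof** We have $L_{ij}\ge v_i-v_j-(v_i-X_i)^+$. Summing along a shortest simple path gives $\sigma_s\ge v_s-\sum_iE(v_i-X_i)^+$. Each $X_i$ has the same law as in the two-way network, and $E(v_i-X_i)^+\le\gamma\mu_i+I_i$. Lemma 6 now gives the first claim, and with it $v^*\le(1+5\gamma n)w^*$.

For the lower bound, place $n+1\ge5$ nodes on a cycle and add a chord between every two nodes at cyclic distance 2. Give each edge length $\varepsilon^{-4}$ with probability $\varepsilon$, and 0 otherwise. Then every $\mu_i$ equals 1. The least number of edges on a path from $i$ to $t$ therefore satisfies Lemma 1, so $v^*\ge n/4$.

Every cut with at least two nodes on each side has more than four edges. To see this, note that if it contains exactly two cycle edges, then it also contains four chords. If it contains four or more cycle edges and no chord, then the sides alternate and all $n+1$ cycle edges are cut.

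Without reset, search the edges of length 0 from the source $s$. If this does not find $t$, return to $s$ and follow a fixed simple path. When at most four edges are long, the search fails only if they are the four edges at $s$ or the four at $t$, and the path then uses one of them. More than four edges are long with probability $O(\varepsilon^5)$, for fixed $n$. Thus $w^*\le2+O(\varepsilon)$, and we let $\varepsilon\to0$. □

## 5 The price of reset at a prescribed source

We return to directed node-independent networks. If the source is below the top, the traveler can climb and try again. For $0\le d\le\infty$, let $R(n,d)$ be the supremum of $v_s/w_s$ over instances with $v_s>0$ and $\ln(v^*/v_s)\le d$.

To bound $R(n,d)$ we use a randomly shifted geometric grid, a device familiar from online search [7]. Scale so that $v_s=1$. Fix $\ell>0$ and $B\ge1$, let $\theta$ be uniform on $[0,\ell)$, and put $y_k=e^{k\ell-\theta}$ for integers $k$. Let $k(x)$ be the largest $k$ with $y_k\le x$, and let $k(0)=-\infty$. For $v_i>0$ and fixed $\theta$ define
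$$c_i=\min\Big\{1,\ E\big[B^{k(Z_i)-k(v_i)}\,\mathbf 1\{k(Z_i)\ge k(v_i)\}\big]\Big\},$$
and let $c_i=1$ if $v_i=0$. Let $\beta_i(\ell)$ be the mean of $\ln(1/c_i)$ over $\theta$.

**Lemma 7** *Suppose that, for every $\theta$, we have $B^k\le Cy_k$ whenever $k\ge0$ and $y_k\le v^*$. Then*
$$w_s\ge\frac\ell C\exp\Big(-\sum_i\beta_i(\ell)\Big).$$

**Proof** Fix $\theta$ and a no-reset policy. Read the sequence $v_{i_0},Z_{i_0},v_{i_1},Z_{i_1},\dots,0$ until $k(\cdot)$ first decreases. Before that time let
$$M=B^{k(\text{current term})}\prod_{i:\ Z_i\text{ not yet read}}c_i.$$
Initially $M=\prod_ic_i$.

If the first decrease is from some $v_i$ to $Z_i$, set $M=0$. This can happen only at the first visit to $i$, since $Z_i$ does not change. If the first decrease is from some $Z_i$ to $v_j$, leave $M$ at its last value. In that case $k=k(Z_i)\ge0$ satisfies $y_k\in S$ and $M\le B^k$.

When $Z_i$ is read for the first time, the definition of $c_i$ ensures that $M$ does not decrease in conditional expectation. At other times $M$ does not decrease at all. So $M$ is a bounded submartingale, and
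$$\prod_ic_i\le E\sum_{k\ge0:\,y_k\in S}B^k\le C\,E\sum_{k:\,y_k\in S}y_k.$$
The last sum has mean $|S|/\ell$ over $\theta$. Apply Jensen's inequality and Lemma 2. □

**Lemma 8** *(i) If $B=e$, then $\beta_i(1)\le\frac74$.*

*(ii) If $B\ge4$ and $0<\ell_0<\varepsilon\le\frac13$, then*
$$\int_{\ell_0}^\varepsilon\beta_i(\ell)\,\frac{d\ell}\ell\le e^\varepsilon(\ln2)^2+\frac4B\ln\frac\varepsilon{\ell_0}.$$

**Proof** The quantity $\ln(1/c_i)$ is convex in the law of $Z_i$ and vanishes for the point mass. So let $Z_i$ take two values $a<v_i<b$, with $q=P[Z_i=b]$. Put
$$y=y_{k(v_i)},\qquad r=\ln(v_i/y),\qquad U=\ln(b/v_i),\qquad j=\lfloor(r+U)/\ell\rfloor.$$
Then $r$ is uniform on $[0,\ell)$. If $a\ge y$, then $c_i=1$. If $a<y$, then $c_i=\min\{1,qB^j\}$ and
$$\frac1q=\frac{b-a}{v_i-a}\le\frac{b-y}{v_i-y}\le\frac{e^{(j+1)\ell}-1}{e^r-1}.\tag{8}$$

For (i), inequality (8) gives $\ln(1/c_i)\le1-\ln(e^r-1)\le1-\ln r-r/2$. The last expression has mean $\frac74$.

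For (ii), first consider $j\ge1$. The right side of (8) is at most $(j+1)\ell e^{(j+1)\ell}/r\le4^j\ell/r$. So $\ln(1/c_i)\le(\ln\frac{4\ell}{Br})^+$, which has mean $4/B$. This accounts for the second term.

It remains to consider $j=0$ and $a<y$. This requires $r+U<\ell$ and $r<\Delta$, where $\Delta=\min\{\ln(v_i/a),\varepsilon-U\}$. We may assume $\Delta>0$. With respect to $dr\,d\ell/\ell^2$, these pairs $(r,\ell)$ have measure at most
$$\int_0^\Delta\frac{dr}{r+U}=\ln\Big(1+\frac\Delta U\Big).$$
On this set,
$$\ln\frac1{c_i}=\ln\frac1q\le\ln\Big(1+\frac{e^U-1}{1-e^{-\Delta}}\Big)\le\ln\Big(1+e^\varepsilon\frac U\Delta\Big)\le e^\varepsilon\ln\Big(1+\frac U\Delta\Big).$$
By (1), the product of the last two bounds is at most $e^\varepsilon(\ln2)^2$. □

The matching examples give the traveler many independent attempts, each starting slightly higher than the one before.

**Lemma 9** *Let $0\le z<1$ and $0<\eta\le1$, and let $m,K,J$ be positive integers with $2^{-J}\le\eta2^{-K}$. There is a system of at most $m((K+1)J+2)+1$ hubs and coins, besides hub $z$, with the following properties.*

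*(i) Its highest hub is $z+(1-z)(1+\eta)^m$.*

*(ii) Without reset, a traveler starting at hub 1 can search it at no cost, ending at a hub. The search finds a walk of length 0 from hub 1 to hub $z$ and ends at $z$, except with probability at most $((J+1)2^{-K})^m$.*

**Proof** Take hubs $T_c=z+(1-z)(1+\eta)^c$ for $0\le c\le m$. For each $c<m$ build a *ladder* as follows. Its hubs are $x_k=T_c-2^{k-J}(T_c-z)$ for $0\le k\le J$, so that $x_J=z$. It has an entry coin $(T_c;x_0,T_{c+1})$ and, for each $k<J$, a group of $K$ coins $(x_k;x_{k+1},T_c)$. Hubs of equal height are identified.

The entry coin is closed with probability $2^{-J}/(2^{-J}+\eta)\le2^{-K}$. Each other coin is closed with probability $\frac12$. Call the ladder *bad* if its entry coin is closed or one of its groups is entirely closed. Ladders are bad independently, each with probability at most $(J+1)2^{-K}$.

From $T_c$ the traveler tries the entry coin and then the groups in order. A closed coin in a group returns the traveler to $T_c$, and the coins already found open lead back down for free. So the traveler reaches $z$ or learns that the ladder is bad. In the latter case the traveler moves up to $T_{c+1}$, also for free. □

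**Theorem 4** *For node-independent networks the following hold, and the lower bounds are attained by coin networks.*

*(a) $R(n,\infty)\le3\cdot6^n$.*

*(b) Let $n\to\infty$ and $d=o(n)$. Put $\Lambda=\min\{\log_2(n/d),\sqrt{2n}\}$, with $\Lambda=\sqrt{2n}$ if $d=0$. Then*
$$\log_2R(n,d)=(1+o(1))\Big(\frac n\Lambda+\frac\Lambda2\Big).$$

*(c) For fixed $c>0$ and $d\ge cn$, we have $R(n,d)=2^{\Theta(n)}$.*

**Proof** For (a), apply Lemmas 7 and 8(i) with $\ell=1$ and $B=C=e$. They give $v_s/w_s\le e^{1+7n/4}$.

*Upper bound in (b).* Here $\Lambda\to\infty$. Put
$$\lambda=\Lambda-3\log_2\Lambda,\qquad\varepsilon=1/\Lambda,\qquad\ell_0=\varepsilon2^{-\lambda},\qquad B=\Lambda^2.$$
Let $\ell\in[\ell_0,\varepsilon]$. If $k\ge0$ and $y_k\le v^*\le e^d$, then $y_k\ge\frac12$ and $k\le1+d/\ell_0\le1+n/\Lambda^2$. So Lemma 7 applies with $C=2B^{1+n/\Lambda^2}$.

Take logarithms in Lemma 7, and average over $\ell$ with density $1/(\ell\lambda\ln2)$. The mean of $\log_2(1/\ell)$ is $\lambda/2+\log_2\Lambda$. By Lemma 8(ii),
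$$\log_2\frac{v_s}{w_s}\le e^{\varepsilon}\frac n\lambda+\frac\lambda2+O\Big(\big(1+\frac n{\Lambda^2}\big)\log\Lambda\Big)=(1+o(1))\Big(\frac n\Lambda+\frac\Lambda2\Big).$$

*Lower bound in (b) when $\Lambda\le n^{1/3}$.* Here $d=n2^{-\Lambda}$. Apply Lemma 9 with
$$z=0,\quad\eta=2^{-\Lambda},\quad K=\lceil\sqrt\Lambda\rceil,\quad J=K+\lceil\Lambda\rceil,\quad m=\Big\lfloor\frac{n-1}{(K+1)J+2}\Big\rfloor,$$
and let $s$ be hub 1. Then $m=(1-o(1))n/(K\Lambda)$. By Lemma 3, $v_s=1$ and $v^*\le e^{\eta m}\le e^d$. The traveler pays at most $e^d$, and only if the search fails. Hence
$$\log_2(1/w_s)\ge m\big(K-\log_2(J+1)\big)-2d=(1-o(1))\,n/\Lambda.$$
In this range $\Lambda/2=o(n/\Lambda)$.

*Lower bound in (b) when $\Lambda>n^{1/3}$.* Put
$$p=\lceil\Lambda\rceil,\qquad\delta=2^{-p},\qquad m=\Big\lfloor\frac{n-n^{3/4}}p-\frac p2\Big\rfloor.$$
If $m\le0$, then $\Lambda=(1-o(1))\sqrt{2n}$, and the network of Lemma 5 with $s$ at the top suffices.

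Otherwise $\Lambda<\sqrt{2n}$, so $d=n2^{-\Lambda}\ge n\delta$. Apply Lemma 9 with this $m$ and with $z=1-\delta$, $\eta=1/n$, $K=\lceil\log_2n\rceil$ and $J=2K$. The system has $O(n^{2/3}\log^2n)$ nodes, and its highest hub is at most $z+e\delta\le e^d$. For large $n$ its search fails with probability at most $2^{-m}$.

Add hubs $1-2^k\delta$ for $1\le k\le p$. For each $0\le k<p$ add a group of $m+k$ coins
$$(1-2^k\delta;\ 1-2^{k+1}\delta,\ 1).$$
These are at most $mp+p(p+1)/2\le n-n^{3/4}+p$ further nodes, so the total is at most $n$ for large $n$.

Let $s$ be hub 1. The traveler first gets to $z$, paying at most $e\delta$ if the search fails. The traveler then descends through the groups, paying $2^k\delta$ if group $k$ is entirely closed. Each newly found closed coin in these groups restarts the descent from hub 1, so there are at most $n$ descents. Therefore
$$w_s\le n\Big(e\delta2^{-m}+\sum_{k<p}2^k\delta\,2^{-m-k}\Big)=n(e+p)2^{-m-p}.$$
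Since $m+p=(1-o(1))(n/\Lambda+\Lambda/2)$ and $n/\Lambda+\Lambda/2\ge\sqrt{2n}$, this completes (b).

For (c), take the construction used for $\Lambda\le n^{1/3}$, with $\Lambda$ a sufficiently large constant satisfying $2^{-\Lambda}\le c$. It gives $\log_2R(n,cn)\ge n/(2\Lambda)$ for large $n$. The upper bound is (a). □

Theorem 4 has a direct reading for networks with failing arcs. Suppose that each arc is independently present or absent, and that the traveler may give up at any node. The aim is to minimize the probability of giving up. Reset now means that failures are transient, and no reset means that they are permanent.

**Corollary 1** *Fix $0<f<1$. Consider the instances whose optimal probability of giving up under reset is at least $f$. The infimum over these of the optimal probability of giving up without reset is $2^{-(1+o(1))n/\log_2n}$.*

**Proof** Give present arcs length 0 and absent arcs length 1, and let every node reach $t$ directly at cost at most 1. The two probabilities are then $v_s$ and $w_s$, and $v^*\le1$. Theorem 4(b) with $d=\ln(1/f)$ gives the lower bound on $w_s$.

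For the upper bound, take the network built in the case $\Lambda\le n^{1/3}$ for this $d$. Delete the arcs of positive length between hubs, and let the downward arc of a coin be absent when the coin is closed. The heights divided by the largest height satisfy Lemma 1, so $v_s\ge e^{-d}=f$. Without reset the traveler gives up only when the search of Lemma 9 fails. □

Two questions remain open. We have not found the base of the exponential in Theorem 4(c). We also do not know whether $v_s/w_s$ is polynomially bounded at every source of a two-way network, although (7) bounds it by a constant once $v_s\ge n\mu$.
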